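# One Step Beyond Steady Marginality: Monotone Values Can Escape All Linear Extensions of the Shapley Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steady marginality evaluates an agent in a game with externalities through its transfers to coalitions that already exist. It singles out McQuillin's value, which, together with the "externality-free" value, has been proposed as a reference point delimiting the extensions of the Shapley value. We study how much of this picture survives without Linearity. If payoffs are monotone in the steady transfers, Efficiency and Symmetry still force McQuillin's value. This fails almost completely once one more coalition may be created. For every $\varepsilon>0$ and all sufficiently large numbers of agents, we construct a game in which the marginal contributions of one agent lie in $[0,1]$ and every linear extension of the Shapley value pays it $1/2$. Yet efficient, symmetric and monotone values that use only partitions into at most three coalitions pay it any amount in $[\varepsilon,1-\varepsilon]$. With $q+1$ coalitions, $1/2$ can be replaced by any number in $[1/q,1-1/q]$.

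## 1 Introduction

In games without externalities, two classical axiom systems lead to the same division of payoff. Shapley [1] combined Efficiency and Symmetry with Additivity and the Null-player Axiom. Young [2] replaced the last two by Monotonicity: an agent whose marginal contributions grow should not be paid less. Thus every efficient, symmetric and monotone value is linear.

With externalities, the loss caused by an agent's departure depends on where the agent goes. De Clippel and Serrano [3] let it form a new coalition and obtained the externality-free value of Pham Do and Norde [4]. Skibski [5] let it join an existing coalition, an approach called *steady marginality*, and obtained the value of McQuillin [6]. He presented the two values as opposite extremes which, under certain conditions, limit the space of extensions. He also asked whether some of his axioms can be dropped and whether other notions of marginality lead to McQuillin's value.

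The linear part of this space is now well understood [7,8,9]. Non-linear values are known to exist [3]. One might still hope that the linear values, taken all together, approximately bound what a monotone value can pay.

We show that this hope fails at the first step beyond steady marginality. Call a transfer *$q$-steady* if the agent joins an existing coalition, or creates a new one and thereby brings the number of outside coalitions to at most $q$. Steady transfers are the case $q=1$. For efficient and symmetric values that are monotone in $q$-steady transfers we prove the following.

- For $q=1$, the only such value is McQuillin's (Proposition 3.4).
- For each $q\ge2$, $\varepsilon>0$ and $a\in[1/q,1-1/q]$, and for sufficiently many agents, there is a game in which agent 1's contributions lie in $[0,1]$ and all linear extensions pay it $a$, while such values pay it anything in $[\varepsilon,1-\varepsilon]$ (Theorem 5.1).
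- For sufficiently many agents, a gap of $1-1/q-\varepsilon$ from all monotone linear extensions occurs even in superadditive games whose externalities all have the same sign (Theorem 5.4).

The second statement is our main result. It is optimal in two respects: $q=2$ cannot be lowered, and no such value can pay an amount outside $[0,1]$.

Section 2 fixes notation, and Section 3 states the axioms and settles the steady case. Section 4 introduces local games, our main tool. Section 5 constructs the values and the games. Section 6 compares the results with earlier work, and Section 7 concludes.

## 2 Definitions and Notation

Let $N=\{1,\dots,n\}$ be the set of agents. We write an *embedded coalition* as $(S,R)$, where $S\subseteq N$ and $R$ is a partition of $N\setminus S$ into non-empty *outside coalitions*. A *game* $v$ assigns a real worth to every embedded coalition, with $v(\emptyset,R)=0$. A *value* $\varphi$ assigns a vector $\varphi(v)\in\mathbb R^N$ to every game. Square brackets around a statement denote its indicator.

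For $i\notin S$, let $S_{+i}=S\cup\{i\}$, and let $R_{-i}$ be $R$ with agent $i$ deleted. We identify $(S,R)$ with the *transfer* of $i$ that leads to it from $(S_{+i},R_{-i})$. The *elementary marginal contribution*, or simply *contribution*, of $i$ in this transfer is

$$mc_i(v)(S,R)\stackrel{\text{def}}{=}v(S_{+i},R_{-i})-v(S,R).$$

Let $Sh$ denote the Shapley value of games without externalities. McQuillin's value is $\varphi^{McQ}(v)=Sh(\hat v^{McQ})$, where $\hat v^{McQ}(S)$ is the worth of $S$ when all other agents are together. The externality-free value $\varphi^{free}$ is defined likewise, with all other agents alone.

A game has *negative* (*positive*) *externalities* if merging two outside coalitions never raises (never lowers) the worth of a coalition. It is *superadditive* if

$$v(S\cup T,R)\ge v(S,R\cup\{T\})+v(T,R\cup\{S\})$$

for all disjoint non-empty $S,T$ and all partitions $R$ of the remaining agents.

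## 3 Axiomatic Characterization

A value satisfies *Efficiency* if the payoffs always sum to $v(N,\emptyset)$. It satisfies *Symmetry* if renaming the agents in a game renames the payoffs accordingly.

**Definition 3.1.** *(Linear extension) A linear extension of the Shapley value is a value that is linear in the game, satisfies Efficiency and Symmetry, and pays zero to every agent all of whose contributions are zero.*

This class contains $\varphi^{McQ}$ and $\varphi^{free}$, as well as the values of Bolger [10], Macho-Stadler et al. [11], and Hu and Yang [12].

**Definition 3.2.** *($q$-Monotonicity) A transfer $(S,R)$ of agent $i$ is $q$-steady if $\{i\}\notin R$ or $|R|\le q$. A value satisfies $q$-Monotonicity if $\varphi_i(v)\ge\varphi_i(w)$ whenever $mc_i(v)\ge mc_i(w)$ on all $q$-steady transfers of $i$.*

The $1$-steady transfers are exactly those used in [5]: joining an existing coalition and leaving the grand coalition. The axiom becomes weaker as $q$ grows. For $q=n$ all transfers are compared, as in [3], and we speak simply of *Monotonicity*.

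**Proposition 3.3.** *A value satisfying Efficiency, Symmetry and Monotonicity pays every agent an amount between its smallest and largest contribution.*

*Proof.* In the game $(S,R)\mapsto c|S|$ all contributions equal $c$, and every agent receives $c$. Compare with this game. □

In the steady case we need neither Linearity nor any rule for averaging contributions. We use Young's theorem [2]: on games without externalities, $Sh$ is the only efficient and symmetric value under which every agent's payoff is a non-decreasing function of its marginal contributions.

**Proposition 3.4.** *McQuillin's value is the only value satisfying Efficiency, Symmetry and $1$-Monotonicity.*

*Proof.* McQuillin's value is efficient and symmetric. It is $1$-monotone because it is a non-negative combination of contributions with $|R|=1$.

Let $\varphi$ satisfy the axioms. Fix $v$, and let $L$ exceed all contributions in $v$. For a game $\hat w$ without externalities, define $w(S,R)=\hat w(S)$ if $|R|\le1$, and $w(S,R)=L|S|$ otherwise. A $1$-steady contribution in $w$ equals $\hat w(S_{+i})-\hat w(S)$ if $|R|=1$, and $L$ otherwise. By Young's theorem, the map $\hat w\mapsto\varphi(w)$ is $Sh$.

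Taking $\hat w=\hat v^{McQ}$, we get $\varphi_i(v)\le\varphi_i(w)=\varphi^{McQ}_i(v)$ for every $i$. Efficiency turns these inequalities into equalities. □

## 4 Local Games

Our values will be linear values corrected by bonuses. An agent earns a bonus when its contributions are unusually high on a certain class of transfers, and another agent pays for it. The amount must be computable from the contributions of either agent alone. To keep the payer's payoff monotone, we also need that few agents earn a bonus at once. This section proves the latter property.

Fix $q\ge2$ and $\eta\in(0,1/16)$. Let $Z=\{0,\dots,q-1\}$ be the set of *labels*, added modulo $q$. Let $\Gamma$ be a set of $2b$ agents.

A *state* is a map $s:\Gamma\to Z\cup\{*\}$ with $b+1$, $b$ or $b-1$ stars. These three *layers* of states are called *upper*, *middle* and *lower*. A star will mean that the agent is still in the coalition, and a label will name the outside coalition it has joined.

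A *step* of $i\in\Gamma$ is a pair of states $e=(s,s')$ in which $s'$ arises from $s$ by replacing the star of $i$ with a label. The step is *entering* if $s'$ is a middle state and *leaving* if $s$ is. Let $c(e)\in Z$ be the sum of the labels in the middle state of $e$.

We draw a random step of $i$ as follows. Choose a middle state uniformly. If $i$ is labelled in it, take the step of $i$ entering it. Otherwise take one of the $q$ steps of $i$ leaving it, uniformly. Call this distribution $\mu_i$. If $M$ is the number of middle states, an entering step has probability $1/M$ and a leaving step has probability $1/(qM)$.

**Definition 4.1.** *A local game is a real function $V(s,\ell)$ of a state $s$ and a label $\ell$. With $\mathbb E_\ell$ denoting the uniform average over $Z$, put*

$$\tilde V(s,\ell)=V(s,\ell)-\mathbb E_{\ell'}V(s,\ell'),\qquad D_\theta(e)=\tilde V(s,\theta-c(e))-\tilde V(s',\theta-c(e))$$

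*for $\theta\in Z$ and $e=(s,s')$. Let*

$$G_{i,\theta}(V)=\min_\tau\ \mathbb E_{e\sim\mu_i}\big(\tau(e)D_\theta(e)\big),$$

*where $\tau$ ranges over the $[0,1]$-valued functions on the steps of $i$ with $\mathbb E_{\mu_i}\tau\ge1-\eta$. The bonus of $i$ is $G_i(V)=\max\{0,\max_\theta G_{i,\theta}(V)\}$.*

The extra label $\ell$ will be the position of the payer. The minimum over $\tau$ discards the most favourable steps, as in a trimmed mean. This gives a bound that is independent of both $b$ and $V$.

**Lemma 4.2.** *Let $r=\lceil320q^4/\eta^3\rceil$ and $A=qr$. In every local game, fewer than $A$ agents have a positive bonus.*

*Proof.* Otherwise there are $\theta\in Z$ and a set $B$ of $r$ agents with $G_{i,\theta}(V)>0$ for all $i\in B$. We construct a function $\tau$ that is admissible for each $i\in B$ and satisfies $\sum_{i\in B}\mathbb E_{\mu_i}(\tau D_\theta)=0$. This is a contradiction.

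A *bundle* consists of distinct agents $i,i_0,\dots,i_{q-1}\in B$ and an assignment of labels and exactly $b-1$ stars to the other members of $\Gamma$. For $y,y'\in Z$, complete it to a middle state $s^{y,y'}$ by giving $i$ the label $y$, giving $i_{y'}$ a star, and giving every other $i_k$ the label $k$. For each $y,y'$, the bundle *contains* two steps:

- the step of $i$ entering $s^{y,y'}$;
- the step leaving $s^{y,y'}$ in which $i_{y'}$ takes the label $y'$.

The first step starts at an upper state $s^+_{y'}$ that does not depend on $y$. The second ends at a lower state $s^-_y$ that does not depend on $y'$. Both have $c(e)=c_0+y-y'$, where $c_0$ depends only on the bundle. Hence the sum of $D_\theta$ over the $2q^2$ steps of the bundle is

$$\sum_{y,y'}\Big(\tilde V(s^+_{y'},\theta-c_0-y+y')-\tilde V(s^-_{y},\theta-c_0-y+y')\Big)=0.\tag{1}$$

Indeed, the first terms cancel when summed over $y$, and the second when summed over $y'$.

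We now cover the steps almost evenly by bundles. In a middle state $s$, let $\nu_k$ be the number of members of $B$ with label $k$, and let $\nu_*$ be the number with a star. The step of $i\in B$ entering $s$ lies in

$$\nu_*\sum_{y'\in Z}\ \prod_{k\ne y'}\big(\nu_k-[s_i=k]\big)\tag{2}$$

bundles. A step leaving $s$ in which a member of $B$ takes the label $y'$ lies in

$$\Big(\sum_k\nu_k-q+1\Big)\prod_{k\ne y'}\nu_k\tag{3}$$

bundles.

Put $\rho=r/(2q)$, $\delta=\eta/(4q)$ and $\Lambda=q^2((1+\delta)\rho)^q$. Then $\delta\rho\ge4$ and $\delta^2\rho\ge10q/\eta$. Call a bundle *light* if all its middle states satisfy $\nu_*\le(1+\delta)q\rho$ and $\nu_k\le(1+\delta)\rho$ for every $k$.

Define $\tau(e)$ as the number of light bundles containing $e$, divided by $\Lambda$ if $e$ is entering and by $\Lambda/q$ if $e$ is leaving. By (2) and (3), $0\le\tau\le1$. By (1),

$$\sum_{i\in B}\mathbb E_{\mu_i}(\tau D_\theta)=\frac1{M\Lambda}\sum_{\text{light bundles}}\ \sum_{e\text{ in the bundle}}D_\theta(e)=0.$$

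It remains to bound the mean of $\tau$. Call a middle state *central* if $|\nu_k-\rho|\le\delta\rho/2$ for all $k$. Since $\nu_*=r-\sum_k\nu_k$, such a state also has $|\nu_*-q\rho|\le\delta q\rho/2$.

The middle states of one bundle have the same $\nu_*$, and their counts $\nu_k$ differ by at most $2\le\delta\rho/2$. So every bundle through a central state is light. At a central state, (2) is at least $q^2((1-\delta)\rho)^q$ and (3) is at least $q((1-\delta)\rho)^q$. Thus every step of a member of $B$ with a central middle state has

$$\tau(e)\ge\Big(\frac{1-\delta}{1+\delta}\Big)^q\ge1-2q\delta=1-\frac\eta2 .$$

In a uniform middle state, $\nu_k$ is a sum of $r$ indicators of mean $1/(2q)$ with non-positive covariances. Its mean is therefore $\rho$ and its variance is at most $\rho$. By Chebyshev's inequality, the state fails to be central with probability at most $4q/(\delta^2\rho)\le\eta/2$. Hence $\mathbb E_{\mu_i}\tau\ge(1-\eta/2)^2\ge1-\eta$ for each $i\in B$. □

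## 5 Indeterminacy of the Value

We can now show that Proposition 3.3 is essentially all that the axioms imply in certain games on which the linear extensions are unanimous.

**Theorem 5.1.** *Fix $q\ge2$ and $\varepsilon\in(0,1/2)$. For all sufficiently large $n$ and every $a\in[1/q,1-1/q]$, there is an $n$-agent game $v$ such that:*

(a) *all contributions of agent 1 lie in $[0,1]$;*

(b) *every linear extension assigns to $v$ the vector $(a,0,\dots,0)$;*

(c) *for every $t\in[\varepsilon,1-\varepsilon]$, some value satisfying Efficiency, Symmetry and $q$-Monotonicity pays agent 1 exactly $t$ in $v$.*

*The values in (c) are defined on all $n$-agent games. They are continuous and positively homogeneous, and they depend only on worths $v(S,R)$ with $|R|\le q$.*

*Proof.* Put $\eta=\varepsilon/8$, take $A$ from Lemma 4.2, and set $b=\lceil2qA/\eta\rceil$. These constants do not depend on $n$. We first build a value $\psi$ and then the game.

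**A linear value.** A *configuration* is a map $x:N\to Z\cup\{*\}$, and its *level* is the number of labelled agents. It defines an embedded coalition $(S(x),R(x))$: the starred agents form $S(x)$, and agents with equal labels form the outside coalitions. We write $v(x)$ for its worth. For a labelled agent $i$, put

$$m_i(x)=mc_i(v)(S(x),R(x)).$$

Since $|R(x)|\le q$, this is a contribution in a $q$-steady transfer.

Let $X_d$ be a uniform configuration of level $d$, and let $I_d$ be a uniform labelled agent in it. Define

$$\beta_i^d(v)=\mathbb E\big([I_d=i]\,m_i(X_d)\big),\qquad\beta_i(v)=\sum_{d=1}^n\beta_i^d(v).$$

Replacing the label of $I_d$ by a star gives a uniform configuration of level $d-1$. Hence $\sum_i\beta_i^d(v)=\mathbb Ev(X_{d-1})-\mathbb Ev(X_d)$, and $\beta$ is efficient. It is also linear and symmetric.

**Cells.** Let $\mathcal D$ be the set of even integers $d$ with $b<d<n-b$. A *cell* of level $d\in\mathcal D$ is a triple $C=(\Gamma,j,z)$ consisting of:

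- a set $\Gamma$ of $2b$ agents;
- a *payer* $j\notin\Gamma$;
- an assignment $z$ of stars and exactly $d-b-1$ labels to the remaining agents.

Let $\pi(0),\dots,\pi(q-1)$ list the labels in order of increasing frequency in $z$, with ties broken by the labels themselves. For a state $s$ on $\Gamma$ and $\ell\in Z$, let $x^C(s,\ell)$ be the configuration that extends $z$, gives $j$ the label $\pi(\ell)$, and agrees with $s$ on $\Gamma$ after every label $k$ is renamed $\pi(k)$. A game $v$ induces the local game $V^C(s,\ell)=v(x^C(s,\ell))$.

Write $\mathbb E_d$ for the uniform average over cells of level $d$. Choose $C$, $\ell$ and a state $s$ from a given layer uniformly. Then $x^C(s,\ell)$ has level $d'=d-1$, $d$ or $d+1$, according to the layer. Pair it either with $j$ or with a uniform labelled member of $\Gamma$. In both cases the pair is distributed as $(X_{d'},I_{d'})$, because its law is invariant under renaming the agents and the labels are independent and uniform.

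For $i\in\Gamma$ and for the payer $j$, put

$$\bar m_i^C=\mathbb E_{(s,s')\sim\mu_i}\mathbb E_\ell\,m_i(x^C(s',\ell)),\qquad p^C=\sum_{\text{layers}}\mathbb E_{s\in\text{layer}}\mathbb E_\ell\,m_j(x^C(s,\ell)).$$

The preceding observation gives, for every $i\in N$,

$$\frac1b\,\mathbb E_d\big([i\in\Gamma]\,\bar m_i^C\big)=\beta_i^d+\beta_i^{d+1},\qquad \mathbb E_d\big([i=j]\,p^C\big)=\beta_i^{d-1}+\beta_i^d+\beta_i^{d+1}.\tag{4}$$

In the first identity, entering steps account for $\beta_i^d$ and leaving steps for $\beta_i^{d+1}$. The factor $1/b$ is the probability of selecting $i$ among the $b$ labelled, or the $b$ starred, members of a middle state.

**The value.** Define

$$\psi_i(v)=\beta_i(v)+\frac{1-\eta}{b}\sum_{d\in\mathcal D}\mathbb E_d\Big([i\in\Gamma]\,G_i(V^C)-[i=j]\sum_{h\in\Gamma}G_h(V^C)\Big).\tag{5}$$

Both parties to a payment can compute it from their own contributions. For a step $e=(s,s')$ of $h\in\Gamma$,

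$$D_\theta(e)=m_h\big(x^C(s',\theta-c(e))\big)-\mathbb E_\ell\,m_h(x^C(s',\ell)).\tag{6}$$

For the payer, the worth before its departure does not depend on its destination, so

$$\tilde V^C(s,\ell)=\mathbb E_{\ell'}\,m_j(x^C(s,\ell'))-m_j(x^C(s,\ell)).\tag{7}$$

**Lemma 5.2.** *The value $\psi$ satisfies Efficiency, Symmetry and $q$-Monotonicity. It is continuous and positively homogeneous, and it depends only on worths with $|R|\le q$.*

*Proof.* The corrections in (5) sum to zero in each cell, and the construction commutes with renaming the agents. Only worths of configurations are used. The minimum in Definition 4.1 is attained at a vertex of a fixed polytope, so each bonus is obtained from finitely many linear functions by taking minima and maxima. This gives every claim except $q$-Monotonicity.

Consider a game $\Delta$ in which all $q$-steady contributions of agent $i$ are non-negative. We first prove two estimates in $\Delta$, valid for every cell, every $\theta$ and every $\tau$ with values in $[0,1]$.

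If $i\in\Gamma$, then (6) gives

$$\mathbb E_{\mu_i}(\tau D_\theta)\ge-\bar m_i^C.\tag{8}$$

If $i=j$, put $F(s)=\mathbb E_\ell\,m_i(x^C(s,\ell))\ge0$. By (7), every step satisfies $D_\theta(s,s')\le F(s)+qF(s')$. Under $\mu_h$, a given upper, middle or lower state occurs in the step with probability at most $q/M$, $1/M$ or $1/(qM)$, respectively. The three layers have sizes

$$\tbinom{2b}{b+1}q^{b-1}\le M/q,\qquad \tbinom{2b}{b}q^b=M,\qquad\tbinom{2b}{b-1}q^{b+1}\le qM.$$

So each state occurs with probability at most the reciprocal of the size of its layer. Therefore, for every $h\in\Gamma$,

$$\mathbb E_{\mu_h}(\tau D_\theta)\le q\,p^C.\tag{9}$$

Now fix any game $w$, and consider the continuous function $t\mapsto\psi_i(w+t\Delta)$ on $[0,1]$. Apart from finitely many points, $[0,1]$ splits into open intervals on which each bonus is either identically zero, or positive and equal to $\mathbb E_{\mu_h}(\tau D_\theta)$ for fixed $\tau$ and $\theta$. By Lemma 4.2, fewer than $A$ bonuses in each cell are of the second kind.

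By (8), (9) and (4), the slope on such an interval is at least

$$\beta_i-(1-\eta)\sum_{d\in\mathcal D}\Big(\beta_i^d+\beta_i^{d+1}+\frac{qA}{b}\big(\beta_i^{d-1}+\beta_i^d+\beta_i^{d+1}\big)\Big),$$

where all the $\beta$-terms are evaluated at $\Delta$ and are non-negative. Since $\mathcal D$ contains only even numbers, this is at least

$$\big(1-(1-\eta)(1+2qA/b)\big)\beta_i(\Delta),$$

which is non-negative because $2qA/b\le\eta$. Hence $\psi_i(w+\Delta)\ge\psi_i(w)$. □

**Colouring the transfers of agent 1.** We need a pattern that is visible inside a typical cell but vanishes when we average over renamings of the agents.

Fix an integer $K$ with $2(1-q\eta^q)^K\le\eta$. Choose $2Kq$ agents other than agent 1, called *markers*. Arrange them in two tables, each with $K$ rows and with columns indexed by $Z$. Given a set $S$, find in each table the first row that contains exactly one member of $S$, and record the column of that member. Let $key(S)\in Z$ be the sum of the two recorded columns. If either table has no such row, the key is undefined.

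For a transfer $(S,R)$ of agent 1, let $R^\circ=R$ if $|N\setminus S|$ is even, and $R^\circ=R_{-1}$ otherwise. Call the transfer *coloured* if:

- $key(S)$ is defined;
- $\{1\}\notin R$;
- $R^\circ$ consists of exactly $q$ coalitions, of distinct sizes $t_0<\dots<t_{q-1}$.

Its *colour* is then

$$col(S,R)=\sum_{k\in Z}k\,t_k-key(S)\pmod q.$$

**Lemma 5.3.** *For all sufficiently large $n$ the following holds. Suppose that all contributions of agent 1 in $v$ lie in $[0,1]$, and that for some $y\in Z$ they equal $1$ on all transfers of colour $y$. Then $\psi_1(v)\ge1-\varepsilon$.*

*Proof.* Let $S(z)$ be the set of agents starred by $z$. Call a cell with $1\in\Gamma$ *good* if:

- $\Gamma$ contains no marker;
- $key(S(z))$ is defined;
- all $q$ labels occur in $z$, with frequencies pairwise more than $b+1$ apart.

Consider a good cell, a step $e=(s,s')$ of agent 1, and the transfer given by $x^C(s',\ell)$. Its key is $key(S(z))$, and agent 1 is not alone. Because $d$ is even, $R^\circ$ is the partition given by $\ell$ and the middle state of $e$. This partition adds only $b+1$ agents to those labelled by $z$, so the order of the coalition sizes is still $\pi$. The transfer therefore has colour $\gamma+c(e)+\ell$, where $\gamma$ depends only on the cell.

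Take $\theta=y-\gamma$. Then the first term in (6) equals $1$ for every step of agent 1. For every admissible $\tau$,

$$\bar m_1^C+\mathbb E_{\mu_1}(\tau D_\theta)=\mathbb E_{\mu_1}\Big(\tau+(1-\tau)\,\mathbb E_\ell\,m_1(x^C(s',\ell))\Big)\ge1-\eta.$$

So $\bar m_1^C+G_1(V^C)\ge1-\eta$ in good cells. In all other cells with $1\in\Gamma$, this sum is non-negative.

Next we estimate how many cells are good. Let $\eta n\le d\le(1-\eta)n$, condition on $1\in\Gamma$, and let $n\to\infty$. The following hold uniformly in $d$.

- The probability that $\Gamma$ contains a marker tends to zero, since $b$ and $K$ are fixed.
- The assignment $z$ contains $d-b-1\to\infty$ independent uniform labels. By the central limit theorem, the condition on their frequencies fails with probability tending to zero.
- The set $S(z)$ is a uniform subset of $N\setminus\{1\}$ of size $n-d-b$. Up to an $o(1)$ error in total variation, the markers belong to it independently with probability $\xi=1-d/n\in[\eta,1-\eta]$. So its key is undefined with probability at most $2(1-q\xi(1-\xi)^{q-1})^K+o(1)\le\eta+o(1)$.

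For large $n$, the cell is thus good with conditional probability at least $1-2\eta$, and at least $(1-3\eta)n/2$ members of $\mathcal D$ lie in this range. The event $1\in\Gamma$ has probability $2b/n$. By (4), the sum of $\beta_1(v)$ and the bonuses received by agent 1 is at least

$$\frac{1-\eta}b\sum_{d\in\mathcal D}\mathbb E_d\Big([1\in\Gamma]\big(\bar m_1^C+G_1(V^C)\big)\Big)\ge(1-\eta)^2(1-2\eta)(1-3\eta)\ge1-7\eta.$$

When agent 1 is the payer, (7) gives $|\tilde V^C|\le1$, so each bonus is at most $2$. By Lemma 4.2, its total payment is at most $\frac1b\cdot\frac n2\cdot\frac1n\cdot2A\le\eta$. Hence $\psi_1(v)\ge1-8\eta=1-\varepsilon$. □

**The game.** Choose $g:Z\to[0,1]$ with $g(0)=1$, $g(1)=0$ and mean $a$. For $q>2$ we may give the other labels the value $(qa-1)/(q-2)$. Define

$$u(S,R)=[1\in S],\qquad w(S,R)=\begin{cases}a-g(col(S,R))&\text{if }1\notin S\text{ and }(S,R)\text{ is coloured},\\0&\text{otherwise,}\end{cases}$$

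and let $v=au+w$. The key of the empty set is undefined, so $v$ is a game. The contribution of agent 1 is $g(col(S,R))$ on coloured transfers and $a$ on all others. This proves (a).

For (b), let $\varphi$ be a linear extension. Let $\omega$ be the permutation that shifts the columns of one table cyclically and fixes all other agents. It preserves the set of coloured transfers and shifts every colour by one. Since $g$ has mean $a$, the $q$ games obtained from $w$ by the powers of $\omega$ sum to zero. Symmetry and Linearity give $q\,\varphi_i(w)=0$ for each agent $i$ fixed by $\omega$. Every agent is fixed by the shift of at least one table, so $\varphi(w)=0$. In $u$, all contributions of agents other than 1 are zero, so $\varphi(u)=(1,0,\dots,0)$. This proves (b).

For (c), Lemma 5.3 with $y=0$ gives $\psi_1(v)\ge1-\varepsilon$. The value $\psi^*(v')=-\psi(-v')$ also has all the properties listed in Lemma 5.2. Adding $u$ to a game leaves every $\tilde V^C$ unchanged and raises $\beta_1$ by $1$. Consequently, for every game $v'$,

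$$\psi_1^*(v')=1-\psi_1(u-v').\tag{10}$$

Lemma 5.3 applies to $u-v$ with $y=1$, so $\psi_1^*(v)\le\varepsilon$. Convex combinations of $\psi$ and $\psi^*$ keep the required properties and produce every payoff in $[\varepsilon,1-\varepsilon]$. This completes the proof of Theorem 5.1. □

When all externalities have the same sign, $\varphi^{McQ}$ and $\varphi^{free}$ evaluate every coalition at its two extreme worths. These games are therefore the natural place to look for bounds on payoffs. The separation persists there.

**Theorem 5.4.** *Fix $q\ge2$ and $\varepsilon\in(0,1/2)$. For all sufficiently large $n$, there are superadditive games $v^-$ and $v^+$, in which all contributions of agent 1 are $0$ or $1$, such that:*

(a) *$v^-$ has negative externalities. Agent 1 receives $0$ from $\varphi^{McQ}$ and $\varphi^{free}$, at most $1/q$ from every monotone linear extension, and at least $1-\varepsilon$ from some efficient, symmetric and $q$-monotone value.*

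(b) *$v^+$ has positive externalities. Agent 1 receives $1$ from $\varphi^{McQ}$ and $\varphi^{free}$, at least $1-1/q$ from every monotone linear extension, and at most $\varepsilon$ from some efficient, symmetric and $q$-monotone value.*

*Proof.* Let $f(S,R)=1$ if $1\notin S$ and the transfer $(S,R)$ has colour $0$, and let $f(S,R)=0$ otherwise. Let $\kappa(R)$ be the number of coalitions in $R$ other than $\{1\}$. For $S\not\subseteq\{1\}$, put

$$v^-(S,R)=2n|S\setminus\{1\}|^2+\kappa(R)-f(S,R),$$

$$v^+(S,R)=2n|S\setminus\{1\}|^2-\kappa(R)+f(S,R)+[1\in S].$$

Put also $v^-(\{1\},R)=0$ and $v^+(\{1\},R)=1$. A transfer of agent 1 changes neither $|S\setminus\{1\}|$ nor $\kappa$. Its contributions are therefore $f$ in $v^-$ and $1-f$ in $v^+$.

Merging two outside coalitions other than $\{1\}$ lowers $\kappa$ by one and changes $f$ by at most one. Merging $\{1\}$ with another outside coalition preserves $\kappa$ and cannot lower $f$, which was zero. So the externalities have the stated signs.

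The superadditivity inequality is an equality when one of the two merging coalitions is $\{1\}$. Otherwise, the quadratic term gains at least $4n$, while the rest of each of the three worths is at most $n$ in absolute value.

The payoffs $\varphi_1^{McQ}$ and $\varphi_1^{free}$ are weighted averages of contributions with $|R|=1$ and with $\{1\}\in R$, respectively. None of these transfers is coloured, so both payoffs are $0$ in $v^-$ and $1$ in $v^+$.

Let $v$ be the game constructed in Theorem 5.1 for $a=1/q$. Agent 1's contributions in $v^-$ are at most those in $v$, and its contributions in $v^+$ are at least those in $u-v$. This gives the bounds for monotone linear extensions.

Finally, Lemma 5.3 applies to $v^-$ and to $u-v^+$. Together with (10), it yields $\psi_1(v^-)\ge1-\varepsilon$ and $\psi_1^*(v^+)\le\varepsilon$. □

## 6 A Comparison with Earlier Results

Most marginality-based axiomatizations first reduce the contributions of an agent to an embedded coalition to one weighted average. Bolger [10], Hu and Yang [12] and Skibski [5] use particular weights, and Fujinaka [7] introduced general ones. Skibski, Michalak and Wooldridge [8,9] showed that this approach reaches every value satisfying the direct translation of Shapley's axioms. Counterparts of Young's theorem for weighted averages appear in [7,8].

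In those counterparts Linearity is a conclusion, but the weights are fixed in advance. Proposition 3.4, a short consequence of Young's theorem, shows that no weights are needed for steady transfers. Theorem 5.1 shows that for $q\ge2$ and large $n$, omitting the weights admits payoffs that no choice of weights even approximates.

The closest work is that of De Clippel and Serrano [3]. They compare whole vectors of contributions, observe that the resulting marginality axiom admits non-additive values, and use Monotonicity to derive game-dependent bounds on payoffs. The existence of non-linear values is thus due to them. Our contribution is the size of the phenomenon, which to our knowledge had not been determined. Any interval that contains agent 1's payoff under all efficient, symmetric and monotone values, theirs included, must contain $[\varepsilon,1-\varepsilon]$ in the game of Theorem 5.1. The range of the linear extensions in that game is a single point.

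Our starting value $\beta$ is an instance of the average approach of Macho-Stadler et al. [11]. Its description by agents who leave one at a time and choose random destinations follows the process view of [8,9]. The new ingredients are the bonuses and the bound on how many of them can be positive.

## 7 Conclusions

Within the hierarchy of $q$-Monotonicity axioms, steady marginality marks an exact boundary. For $q=1$, Efficiency and Symmetry give McQuillin's value without Linearity. For $q=2$, there are large games in which all linear extensions agree and the axioms leave almost the whole range of an agent's contributions open. As $q$ and then $n$ grow, the worst-case distance between a monotone payoff and all linear payoffs approaches the full length of that range. By Proposition 3.3, it cannot be larger.

Our construction needs many agents, and we have not tried to minimize their number. Finding the largest gap for small $n$ remains open. We also do not know whether three-coalition partitions suffice to replace $a=1/2$ by an arbitrary $a\in(0,1)$.
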